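\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\H{{\mathrm{\scriptscriptstyle H}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opnorm}[1]{\|#1\|_{\rm op}}
\newcommand{\Tr}{\mathop{\sf Tr}}

\title{The MLE of Phase Synchronization Is Low-Degree Hard\\ at Every Fixed Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of the maximum likelihood estimator (MLE) in phase synchronization from complete Gaussian measurements $Y=z^*z^{*\H}+\sigma W$. At every fixed value of $n/\sigma^2$, however large, we prove that a polynomial of degree $o(n)$ with bounded normalized second moment stays a constant distance from the MLE with probability $1-o(1)$. The polynomial may depend on $z^*$, and in this class the order $n$ is sharp. For degree $n^{1-\epsilon}$, the obstruction persists at distance $n^{-o(1)}$ as long as $n/\sigma^2\le(1-\epsilon)\log\log n$. This includes noise levels at which the MLE and its SDP relaxation are both exactly minimax. The cause is a near tie: at fixed $n/\sigma^2$, some vector at constant distance from the MLE has log-likelihood within $O_{\P}(1)$ of the maximum. The results for fixed $n/\sigma^2$ hold over every closed subgroup of $O(d)$ that is disconnected or not simply connected. They also cover the ground state of the Sherrington--Kirkpatrick model.
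\end{abstract}

\section{Introduction}

In phase synchronization \cite{singer}, unit-modulus numbers $z_1^*,\dots,z_n^*\in\mathbb{C}_1$ are to be estimated from
\begin{equation}
Y_{jk}=z_j^*\bar z_k^*+\sigma W_{jk},\qquad 1\le j<k\le n, \label{eq:phase}
\end{equation}
where the $W_{jk}$ are independent standard complex Gaussians. We write $\lambda^2=n/\sigma^2$ for the signal-to-noise ratio. The MLE $\wh z$ is a global maximizer of
\begin{equation}
\max_{z\in\mathbb{C}_1^n}z^{\H}Yz. \label{eq:mle}
\end{equation}
This problem is NP-hard in the worst case, so it is usually replaced by a semidefinite relaxation (SDP) or by the generalized power method (GPM) \cite{singer,bbs,boumal}.

When $\lambda^2\ge C\log n$, both methods return $\wh z$ itself \cite{zb}. Gao and Zhang \cite{gz1,gz2} showed that as soon as $\lambda\to\infty$, the MLE, the SDP and the GPM all attain the minimax risk $(1+o(1))\frac{\sigma^2}{2n}$. Their unified proof in \cite{gz2} lifts the GPM to a higher dimension and shows that all its fixed points near the truth are statistically optimal. It does not say whether the best fixed point in the original dimension can be found. Zhang \cite{zhang} later bounded the distance between the SDP and the MLE by a quantity exponentially small in $\lambda^2$. These results make it plausible that (\ref{eq:mle}) is easy on typical data once $\lambda$ is large. We show that for low-degree algorithms it is not.

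\begin{thm}\label{thm:intro}
There is an absolute constant $C$ such that the following statements hold in the model (\ref{eq:phase}), with $\delta=\exp(-Ce^{(1+\lambda)^2})$.
\begin{enumerate}
\item Let $0\le K\le n$. With probability at least $1-\delta^{-1}e^{-\delta K}$, some $z\in\mathbb{C}_1^n$ with $\|zz^{\H}-\wh z\wh z^{\H}\|_{\rm F}\ge\delta n$ has log-likelihood within $\lambda K$ of the maximum.
\item Let $B,D\ge1$. Let $F$ be a matrix-valued polynomial of degree at most $D$ in the real and imaginary parts of $Y$, with $\E\|F\|_{\rm F}^2\le Bn^2$. Then
$$\P\left(\|F-\wh z\wh z^{\H}\|_{\rm F}\le\delta n\right)\le\delta^{-3}\sqrt{BD/n}.$$
\end{enumerate}
\end{thm}

For fixed $\lambda$ and $B$, the second statement excludes every degree $D=o(n)$. If $\lambda^2\le(1-\epsilon)\log\log n$, then $\delta=n^{-o(1)}$, and degree $n^{1-\epsilon}$ is still excluded. Thus, when $1\ll\lambda^2\le(1-\epsilon)\log\log n$, the exact minimax risk is attainable in polynomial time while the MLE is low-degree hard. Low-degree bounds for synchronization such as \cite{li} concern estimation of $z^*$ below the spectral threshold, whereas here estimation is easy.

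These are unconditional bounds for restricted classes of algorithms, and they do not rule out all polynomial-time methods. The constant $\delta$ is far too small to be visible in simulations. We treat complete measurements only, and we prove nothing about the range between $\log\log n$ and $\log n$ in (\ref{eq:phase}).

The proof has three parts. First, the map $h\mapsto h/|h|$ has infinite Dirichlet energy, and this forces the optimal value of (\ref{eq:mle}) strictly below its replica symmetric prediction. Second, if the MLE beat every distant vector by a large margin, then removing one node would show that this prediction is attained. We run this argument under a law that is exponentially tilted toward large margins, and conclude that the margin has an exponential tail. Third, if a stable algorithm could locate the MLE, then a small shift of the noise toward its output would create a large margin too often.

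The first part follows the argument of Toninelli \cite{toninelli}, which combines Guerra's bound \cite{guerra} with the instability of de Almeida and Thouless \cite{at}. Physicists have predicted that planar spins are unstable at zero temperature in every random field \cite{sy}, and replica symmetry breaking for the MLE was anticipated in \cite{jmr}. The comparison in the second part, between a new node and a small change of the noise, is that of Aizenman, Sims and Starr \cite{ass}. Our main technical contribution is its tilted form, which turns a defect of order $n$ in the optimal value into ties of order one. Stability has been used to obstruct optimization through overlap gaps \cite{gjw,hs}, and to obstruct sampling through chaos \cite{ams}. We need no overlap gap.

The circle enters only through its topology. The same proof covers synchronization over $\mathbb{Z}_2$, permutations, $SO(d)$ and $O(d)$. With $\mathbb{Z}_2$ and no signal, it shows that the exact ground state of the Sherrington--Kirkpatrick (SK) model is hard for degree $o(n)$.

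\paragraph{Paper Organization.} Section \ref{sec:main} states the results for a general group. Section \ref{sec:gpm} applies them to power iterations with restarts, and Section \ref{sec:z2} specializes them to $\mathbb{Z}_2$. All proofs are in Section \ref{sec:pf}.

\paragraph{Notation.} From now on $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Euclidean (Frobenius) norm and inner product. The operator norm is $\opnorm{\cdot}$, and $I$ is the $d\times d$ identity. We put $\Lambda=1+\lambda$. The symbols $\gamma,\gamma'$ denote independent $d\times d$ matrices with independent $\mathcal N(0,1)$ entries. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the group. All maximizers are selected measurably.

\section{Main Results}\label{sec:main}

\subsection{Problem Settings}

Throughout, $G$ is a closed subgroup of $O(d)$ that is \emph{disconnected or contains a non-contractible loop}. We view $Z\in G^n$ as an $nd\times d$ matrix with blocks $Z_j$. The observations are $Y_{jk}=Z_j^*Z_k^{*\T}+\sigma W_{jk}$ for $j<k$, where the $d\times d$ blocks $W_{jk}$ have independent $\mathcal N(0,1)$ entries. We work with the rescaled data
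\begin{equation}
A_{jk}=\frac{Y_{jk}}{\sigma\sqrt n}=\frac{\lambda}{n}Z_j^*Z_k^{*\T}+\frac{1}{\sqrt n}W_{jk}, \label{eq:model}
\end{equation}
and we allow $\lambda=0$ in the last expression. The arrays $A$ and $W$ are extended to symmetric matrices with zero diagonal blocks. Define
$$H(Z)=\sum_{j<k}\ip{A_{jk}}{Z_jZ_k^{\T}},\qquad M=\max_{Z\in G^n}H(Z),\qquad \rho(Z,Z')=\frac1n\|ZZ^{\T}-Z'Z'^{\T}\|.$$
The log-likelihood is $\lambda H$ plus a constant, and the MLE $\wh Z$ maximizes $H$. The function $M$ is convex in $A$, and every maximizer gives a subgradient. Hence $\wh Z\wh Z^{\T}$ is almost surely unique.

Phase synchronization is the case $G=SO(2)$. Indeed, the linear span of $SO(2)$ is a copy of $\mathbb C$. Projecting each $Y_{jk}$ onto it gives (\ref{eq:phase}) with the same $\sigma$ and the same likelihood. Frobenius norms differ by a factor $\sqrt2$.

Let $f(h)=\max_{g\in G}\ip hg$ for $h\in\R^{d\times d}$, and let $\Pi(h)$ be a maximizer. Then $\Pi(h)$ is a nearest point of $G$ to $h$, and $\Pi=\nabla f$ almost everywhere. Its noise sensitivity is
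$$\nu_\mu(t)=\E\left\|\Pi(\mu+\gamma)-\Pi\big(\mu+(1-t)\gamma+\sqrt{2t-t^2}\,\gamma'\big)\right\|^2,\qquad t\in[0,1].$$
The topological assumption is used only in the next lemma.

\begin{lemma}\label{lem:top}
For every $\lambda\ge0$ there is $t_\lambda\in(0,1]$ such that $\nu_\mu(t_\lambda)\ge4dt_\lambda$ for all $\mu\in\lambda\,{\rm conv}(G)$. One can take $t_\lambda=\exp(-Ce^{\Lambda^2})$ for $G=SO(2)$, and $t_\lambda=ce^{-\Lambda^2}$ for $G=\{-1,1\}$.
\end{lemma}

With a sufficiently small constant $c_0=c_0(G)$, we fix
\begin{equation}
r=c_0\,t_\lambda^{15}\Lambda^{-6},\qquad\delta=\frac{r^6}{128d}. \label{eq:scales}
\end{equation}
Neither number depends on $n$ once $\lambda$ is given. The theorems below remain true if $\delta$ is decreased.

\subsection{A Margin Lemma}

We measure how strongly the likelihood favors a single ball of radius $r$ by
$$\Gamma=\min\Big\{n,\ M-\inf_{V\in G^n}\ \sup_{Z:\,\rho(Z,V)>r}H(Z)\Big\}\in[0,n].$$
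If $H$ decreased quadratically away from $\wh Z$, this margin would be of order $r^2n$. It is in fact bounded in probability.

\begin{lemma}\label{lem:critical}
If $n\ge r^{-2}$, then $\E e^{r\Gamma}\le1/r$.
\end{lemma}

Near ties are a first consequence.

\begin{thm}\label{thm:tie}
Let $0\le K\le n$. With probability at least $1-\delta^{-1}e^{-\delta K}$, there is $Z\in G^n$ with $\rho(Z,\wh Z)>\delta$ and $H(Z)>M-K$.
\end{thm}

\subsection{Low-Degree Hardness of MLE}

For $\tau\in(0,1]$, let $W^\tau=(1-\tau)W+\sqrt{2\tau-\tau^2}\,W'$, where $W'$ is an independent copy of $W$. Let $A^\tau$ be the data (\ref{eq:model}) with the same $Z^*$ and with noise $W^\tau$. The next result says that $\wh Z=\wh Z(A)$ cannot be predicted from $A^\tau$, even with unlimited computation.

\begin{thm}\label{thm:chaos}
Let $F$ be any $\R^{nd\times nd}$-valued measurable function of $A^\tau$, $Z^*$ and an independent random seed. Then
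$$\P\left(\|F-\wh Z\wh Z^{\T}\|\le\delta n\right)\le\delta^{-1}e^{-\delta\tau n}.$$
\end{thm}

For $B,D\ge1$, call $F=\phi(P(A))$ a \emph{$(D,B)$-algorithm} if $P$ is a polynomial of degree at most $D$ with values in a Euclidean space, $\E\|P(A)\|^2\le Bn^2$, and $\phi$ is a $1$-Lipschitz map into $\R^{nd\times nd}$. Both $P$ and $\phi$ may depend on $Z^*$, $\lambda$ and an independent seed. The map $\phi$ allows rounding. For example, a polynomial $x\in\mathbb C^n$ with $\E\|x\|^2=O(n)$ may be rounded to $z_j=x_j/\max(1,|x_j|)$, and the output $zz^{\H}$ then qualifies with $B=O(1)$.

\begin{thm}\label{thm:degree}
Every $(D,B)$-algorithm satisfies
$$\P\left(\|F-\wh Z\wh Z^{\T}\|\le\delta n/2\right)\le9\delta^{-3}\sqrt{BD/n}.$$
\end{thm}

Theorem \ref{thm:intro} follows from Theorems \ref{thm:tie} and \ref{thm:degree} with $G=SO(2)$, after absorbing numerical factors into $\delta$. For fixed $\lambda$, the scales $D\asymp n$ and $\tau\asymp1/n$ cannot be improved.

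\begin{thm}\label{thm:converse}
For every integer $D\ge1$ there is a $(D,d)$-algorithm $F$, depending on $Z^*$ and $\lambda$, with $\E\|F-\wh Z\wh Z^{\T}\|^2\le Cn^2\sqrt{n/D}$. Moreover, $\E\rho(\wh Z(A),\wh Z(A^\tau))^2\le C\sqrt{\tau n}$.
\end{thm}

\section{Implications on Generalized Power Method}\label{sec:gpm}

A natural way to search for the MLE is to run a local method from many starting points and keep the best output. This selection need not be stable, but the bound in Theorem \ref{thm:chaos} survives a union bound. Fix $C_0=C_0(d)\ge1$ such that $\P(\opnorm W>C_0\sqrt n)\le e^{-n}$.

\begin{thm}\label{thm:restart}
Let $F_1,\dots,F_J$ be maps chosen independently of $W$. Suppose that, for some $b\ge1$, each satisfies $\|F_i(A)-F_i(A')\|\le bn\opnorm{A-A'}$ whenever $\opnorm A,\opnorm{A'}\le\lambda+C_0$. Then
$$\P\Big(\min_{i\le J}\|F_i(A)-\wh Z\wh Z^{\T}\|\le\delta n/2\Big)\le J\delta^{-1}\exp\left(-c\delta^3n/b^2\right)+3e^{-n}.$$
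\end{thm}

Consider the lifted iteration of \cite{gz2} in the model (\ref{eq:phase}), with its denominator clipped at a level $\theta\in(0,1]$:
\begin{equation}
V_j^{(t)}=\frac{\sum_{k\ne j}\bar A_{jk}V_k^{(t-1)}}{\max\big\{\theta,\|\sum_{k\ne j}\bar A_{jk}V_k^{(t-1)}\|\big\}}. \label{eq:gpm}
\end{equation}
The columns $V_j^{(t)}$ lie in the unit ball of a complex space of any dimension. Dimension one gives the clipped GPM. The normalization is $\theta^{-1}$-Lipschitz and $\|V^{(t)}\|\le\sqrt n$. Two runs on $A$ and $A'$ from the same start therefore satisfy
$$\|V^{(t)}-V'^{(t)}\|\le\theta^{-1}\big((\lambda+C_0)\|V^{(t-1)}-V'^{(t-1)}\|+\sqrt n\opnorm{A-A'}\big).$$
Hence $V^{(t)\H}V^{(t)}$ meets the assumption of Theorem \ref{thm:restart} with $b=(C\Lambda/\theta)^t$.

Now fix $\lambda$, $\theta$ and $\epsilon\in(0,1)$, and let $a>0$ be small enough in terms of them. Run (\ref{eq:gpm}) for $a\log n$ steps from each of $\exp(n^{1-\epsilon})$ starting points that are independent of $W$. These may include the truth. With probability $1-o(1)$, every iterate of every run stays a constant distance from the MLE.

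\section{MLE for $\mathbb{Z}_2$ Synchronization}\label{sec:z2}

The sign function is more sensitive to noise than $h/|h|$, so the hard regime is larger for $G=\{-1,1\}$. The following is immediate from Lemma \ref{lem:top}, (\ref{eq:scales}) and the theorems above.

\begin{thm}\label{thm:z2}
For $G=\{-1,1\}$, Theorems \ref{thm:tie}, \ref{thm:chaos}, \ref{thm:degree} and \ref{thm:restart} hold with $\delta=\exp(-C\Lambda^2)$. In particular, fix $\epsilon\in(0,1)$. If $\lambda^2\le c\epsilon\log n$ and $BD\le n^{1-\epsilon}$, then a $(D,B)$-algorithm outputs $\wh Z\wh Z^{\T}$ with probability $o(1)$.
\end{thm}

When $\lambda^2\ge(2+\epsilon)\log n$, the SDP returns $Z^*Z^{*\T}$ with high probability \cite[Theorem 4.2]{gz2}, and hence computes the MLE. So the low-degree hard regime extends to within a constant factor of the regime where the SDP is tight.

The case $\lambda=0$ is the SK model. Since $\rho^2=8x(1-x)$ when two sign vectors disagree on a fraction $x$ of the nodes, Theorem \ref{thm:tie} gives a configuration at Hamming distance of order $n$ from both ground states whose energy differs from theirs by $O_{\P}(1)$. Theorems \ref{thm:chaos} and \ref{thm:converse} place the onset of ground-state chaos at $\tau\asymp1/n$. The multiple-valley theorems of \cite{chatterjee,dez,chl} give nearly orthogonal configurations, which is a stronger separation than ours, but their energy window grows with $n$. To our knowledge, the order-one window and the scale $1/n$ are new at zero temperature. Theorem \ref{thm:degree} also contrasts with the algorithm of \cite{montanari}, which reaches a $1-\epsilon$ fraction of the ground-state energy efficiently under a no-overlap-gap hypothesis.

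\section{Proofs}\label{sec:pf}

Section \ref{sec:aux} collects three auxiliary lemmas. Lemma \ref{lem:critical} is proved in Section \ref{sec:pf-critical}, the theorems in Sections \ref{sec:pf-main} and \ref{sec:pf-converse}, and Lemma \ref{lem:top} in Section \ref{sec:pf-top}. We use without comment Gaussian concentration for Lipschitz functions, and the bound $\P(\opnorm W>C\sqrt n+x)\le e^{-cx^2}$.

\subsection{Some Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}[Sudakov--Fernique inequality with a drift \cite{vitale}]\label{lem:sf}
Let $(X_a)$ and $(X'_a)$ be centered Gaussian vectors with $\E(X_a-X_b)^2\le\E(X'_a-X'_b)^2$ for all $a,b$. For any constants $m_a$, we have $\E\max_a(m_a+X_a)\le\E\max_a(m_a+X'_a)$.
\end{lemma}

By monotone convergence, this extends to countable index sets and to continuous processes on compact sets.

Put $N=n-1$. For $Z\in G^N$ and $\mu\in\R^{d\times d}$, define
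$$H^W(Z)=\frac1{\sqrt n}\sum_{j<k\le N}\ip{W_{jk}}{Z_jZ_k^{\T}},\qquad
\Phi(\mu)=\frac1N\max_{Z\in G^N}\Big[H^W(Z)+\sum_{j\le N}\ip\mu{Z_j}\Big].$$
With $R=Z^{\T}Z'/N$, a direct calculation gives
\begin{equation}
\E\big(H^W(Z)-H^W(Z')\big)^2=\frac{N^2}{n}\big(d-\|R\|^2\big). \label{eq:incr}
\end{equation}
The replica symmetric prediction for $\Phi(\mu)$ is $\bar f(\mu)=\E f(\mu+\gamma)$.

\begin{lemma}\label{lem:rsb}
For all $\mu\in\lambda\,{\rm conv}(G)$, we have $\E\Phi(\mu)\le\bar f(\mu)-ct_\lambda^{5/2}$.
\end{lemma}

\begin{proof}
Let $t=t_\lambda$, $q=1-t$ and $y\in(0,1]$. Let $(x_\alpha)$ be a Poisson process on $\R$ with intensity $e^{-yx}dx$. For independent copies $X_\alpha$ of a variable $X$, the points $x_\alpha+X_\alpha$ form a Poisson process whose intensity is $\E e^{yX}$ times as large. Therefore
\begin{equation}
\E\max_\alpha(x_\alpha+X_\alpha)=\E\max_\alpha x_\alpha+y^{-1}\log\E e^{yX}. \label{eq:ppp}
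\end{equation}
Take independent standard Gaussian scalars $\zeta_\alpha$ and matrices $\gamma_j,\gamma_j^\alpha$. Consider the two processes
$$H^W(Z)+\sqrt{Nd(1-q^2)/2}\;\zeta_\alpha\qquad\text{and}\qquad\sum_{j\le N}\ip{\sqrt q\,\gamma_j+\sqrt t\,\gamma_j^\alpha}{Z_j},$$
indexed by $(Z,\alpha)$. By (\ref{eq:incr}), the increment variance of the second exceeds that of the first by at least $N\|R-I\|^2$ if $\alpha=\alpha'$, and by at least $N\|R-qI\|^2$ otherwise. Apply Lemma \ref{lem:sf}, conditionally on $(x_\alpha)$, with drift $x_\alpha+\sum_j\ip\mu{Z_j}$. Together with (\ref{eq:ppp}), this gives
$$\E\Phi(\mu)+\frac{yd(1-q^2)}4\le\frac1y\E\log\E\big[e^{yX}\mid\gamma\big],\qquad X=f(\mu+\sqrt q\,\gamma+\sqrt t\,\gamma').$$
Since $X$ is $\sqrt{dt}$-Lipschitz in $\gamma'$, a Taylor expansion bounds the right side by
$$\bar f(\mu)+\frac y2\,\E{\rm Var}(X\mid\gamma)+Cy^2t^{3/2}.$$

Let $a_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $f(\mu+\cdot)$. As $\nabla f=\Pi$ and $\|\Pi\|^2=d$,
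$$d-\nu_\mu(u)/2=\sum_{k\ge1}ka_k(1-u)^{k-1}.$$
Thus $\nu_\mu$ is concave and vanishes at zero, so $\nu_\mu(u)\ge4du$ for $u\le t$. It follows that
$$\E{\rm Var}(X\mid\gamma)=\sum_ka_k(1-q^k)=\int_0^t\Big(d-\frac{\nu_\mu(u)}2\Big){\rm d}u\le d(t-t^2).$$
Hence $\E\Phi(\mu)\le\bar f(\mu)-ydt^2/4+Cy^2t^{3/2}$. Take $y=c\sqrt t$.
\end{proof}

\begin{lemma}\label{lem:rot}
Let $X,X'$ be independent standard Gaussian vectors, and let $X_\alpha=X\cos\alpha+X'\sin\alpha$. Suppose $\psi>0$, $\E\psi(X)=1$, and $\log\psi$ is $b$-Lipschitz. If $0\le\alpha b\le1/10$, then $v=\psi(X)/\psi(X_\alpha)$ satisfies
$$\E\big[\psi(X_\alpha)(v-1)^2\big]\le C(\alpha b)^2.$$
\end{lemma}

\begin{proof}
We use the rotation argument of Maurey and Pisier \cite{pisier}. The velocity of the path $\beta\mapsto X_\beta$ is a standard Gaussian vector independent of $X_\beta$. For an integer $p\ge2$, we have $\|\nabla\psi^{1/p}\|\le(b/p)\psi^{1/p}$, and a standard normal variable has $L^p$ norm at most $\sqrt p$. Integrating along the path and using Minkowski's inequality gives
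$$\E\big[\psi(X_\alpha)|v^{1/p}-1|^p\big]=\E\big|\psi^{1/p}(X)-\psi^{1/p}(X_\alpha)\big|^p\le(\alpha b)^p.$$
If $v<e^2$, then $(v-1)^2\le C(\sqrt v-1)^2$. If $e^p\le v<e^{p+1}$, then $(v-1)^2\le e^{2p+2}|v^{1/p}-1|^p$. Summing over $p\ge2$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:critical}}\label{sec:pf-critical}

Replacing $A_{jk}$ by $Z_j^{*\T}A_{jk}Z_k^*$, we may assume $Z_j^*=I$ for all $j$. Suppose, for a contradiction, that $\E e^{r\Gamma}>1/r$. Put $\varepsilon=\Lambda^2r^{1/3}=c_0^{1/3}t_\lambda^5$, and note that $1/n\le r^2$. The constants below do not depend on $c_0$, provided $c_0$ is small. We compute the contribution of node $n$ to the optimal value in two ways, in Steps 1 and 4, and compare the answers in Step 5.

\paragraph{Step 1: Two tilted laws.} Split the noise into the last row $w=(W_{nk})_{k\le N}$ and the remainder $W_-$. Each $H(Z)$ is $\sqrt d$-Lipschitz in $w$ and $\sqrt{dn}$-Lipschitz in $W_-$. Hence $\Gamma$ is $C$-Lipschitz in $w$ and $C\sqrt n$-Lipschitz in $W_-$. Define laws $\Q_0$ and $\Q$ by
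$$\frac{d\Q_0}{d\P}=\frac{e^{r\Gamma}}{\E e^{r\Gamma}},\qquad\frac{d\Q}{d\P}=\psi(W_-)=\frac{\E[e^{r\Gamma}\mid W_-]}{\E e^{r\Gamma}}.$$
The law $\Q_0$ is invariant under permutations of the nodes. Under $\Q$, the row $w$ is standard Gaussian and independent of $W_-$. Both densities are at most $e^{rn}$, so $\opnorm W/\sqrt n$ has a bounded fourth moment under both laws.

Let $u=d\Q_0/d\Q$. Concentration in $w$, conditionally on $W_-$, gives $\E_\Q|u-1|^3\le Cr^3$ and $\E_\Q u^{-3}\le C$. Write $\|X\|_{3/2}$ for the norm in $L^{3/2}(\Q)$. By H\"older's inequality,
\begin{equation}
|\E_{\Q_0}X-\E_\Q X|\le Cr\|X\|_{3/2},\qquad\|X\|_{3/2}\le C(\E_{\Q_0}X^2)^{1/2}. \label{eq:transfer}
\end{equation}
Our supposition gives $\Q_0(\Gamma\le1/r)\le er$. Therefore
\begin{equation}
\Q(\Gamma\le1/r)\le Cr. \label{eq:large}
\end{equation}

For $Z\in G^N$ and $g\in G$, write
$$H(Z,g)=H_-(Z)+L(Z,g),\qquad L(Z,g)=\sum_{k\le N}\ip{A_{nk}}{gZ_k^{\T}}.$$
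Let $Z^0$ maximize $H_-$, and define the following functions of $W_-$:
$$M_-=H_-(Z^0),\qquad m=\frac1N\sum_{j\le N}Z_j^0,\qquad\mathcal E=\frac{H^W(Z^0)}N.$$
Then $|\mathcal E|\le C\opnorm W/\sqrt n$ and $M_-=N\mathcal E+\frac\lambda{2n}(N^2\|m\|^2-Nd)$.

Let $\ell_j=\ip{(A\wh Z)_j}{\wh Z_j}$, so that $\ell_n$ is the value of $L$ at the MLE. We have $\sum_j\ell_j=2M$ and $\sum_j\ell_j^2\le d^2n\opnorm A^2$. By symmetry, $\E_{\Q_0}\ell_n=2\E_{\Q_0}M/n$ and $\E_{\Q_0}\ell_n^2\le C\Lambda^2$. Using (\ref{eq:transfer}), $|M|\le dn\opnorm A$ and $M\le M_-+\ell_n$, we obtain
\begin{equation}
\|\ell_n\|_{3/2}\le C\Lambda,\qquad\E_\Q\ell_n\le\E_\Q\big(2\mathcal E+\lambda\|m\|^2\big)+C\Lambda r. \label{eq:upper}
\end{equation}

\paragraph{Step 2: A small change of the noise.} Fix $s\in[0,2]$ and put $\alpha=\arcsin(s/\sqrt n)$. Let $\wt W=W_-\cos\alpha+W'\sin\alpha$, with $W'$ an independent standard Gaussian array. Replacing $W_-$ by $\wt W$ changes $H_-$ into $H_-+T$, where
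\begin{equation}
T(Z)=s\xi(Z)-(1-\cos\alpha)H^W(Z),\qquad\xi(Z)=H^{W'}(Z)/\sqrt n. \label{eq:T}
\end{equation}
Let $\wt M$ be the new maximum, and let $\wt Z$ be the new maximizer, selected by the same rule as $Z^0$. Then $T(Z^0)\le\wt M-M_-\le T(\wt Z)$.

Let $\wt\Q$ have density $\psi(\wt W)$ with respect to $\P$. The pair $(W_-,\wt W)$ is exchangeable under $\P$. Exchanging it swaps $\Q$ with $\wt\Q$, swaps $Z^0$ with $\wt Z$, and changes the signs of $T$ and $\wt M-M_-$. By (\ref{eq:T}), $\E_\Q T(Z^0)^4\le C$, and so $\E_{\wt\Q}T(\wt Z)^4\le C$.

The function $\log\psi$ is $Cr\sqrt n$-Lipschitz. Lemma \ref{lem:rot} thus gives $\E_{\wt\Q}(v-1)^2\le Cr^2$ for $v=d\Q/d\wt\Q$. By Cauchy--Schwarz, $\E_\Q T(\wt Z)^2\le C$. Hence $\wt M-M_-$ has a bounded second moment under $\Q$, and by symmetry under $\wt\Q$. It follows that
\begin{equation}
2\,\E_\Q(\wt M-M_-)=\E_{\wt\Q}\big[(v-1)(\wt M-M_-)\big]=O(r). \label{eq:stat}
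\end{equation}

\paragraph{Step 3: Localization.} Define the compact set
$$\mathcal B=\Big\{Z\in G^N:\ \|Z-Z^0\|=\min_{g\in G}\|Zg-Z^0\|\le3r\sqrt N\Big\},$$
which depends only on $W_-$. We show that the maxima of $H_-+T$ and of $H_-+aL$, for $a\in(0,1]$, are nearly attained with $Z\in\mathcal B$. Put
$$U=|\ell_n|+|L(Z^0,I)|+|L(\wt Z,I)|+|T(Z^0)|+|T(\wt Z)|.$$
Under $\Q$, both $Z^0$ and $\wt Z$ are independent of $w$. With Steps 1 and 2, this gives $\|U\|_{3/2}\le C\Lambda$.

Let $(Z^a,g^a)$ maximize $H_-+aL$, taking the MLE when $a=1$. Comparing it with $(Z^0,I)$ and with the MLE shows that
\begin{equation}
L(Z^0,I)\le L(Z^a,g^a)\le\ell_n. \label{eq:mono}
\end{equation}
The first inequality and the optimality of $(Z^a,g^a)$ give $H(Z^a,g^a)\ge H(Z^0,I)$. We also have $M\le M_-+\ell_n$ and $M_--H_-(\wt Z)\le T(\wt Z)-T(Z^0)$. Therefore $H\ge M-U$ at each of the three points $(Z^0,I)$, $(\wt Z,I)$ and $(Z^a,g^a)$.

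If $U<\Gamma$, these points lie in a common $\rho$-ball of radius $r$. Moreover, for every $Z\in G^N$,
$$\|ZZ^{\T}-Z^0Z^{0\T}\|^2=\sum_{k\le N}\|ZZ_k^{\T}Z_k^0-Z^0\|^2\ge N\min_{g\in G}\|Zg-Z^0\|^2.$$
So $\wt Z$ and $Z^a$ belong to $\mathcal B$ after a global right multiplication, which leaves the objectives unchanged. If instead $U\ge\Gamma$, restricting either maximum to $Z\in\mathcal B$ lowers it by at most $U$. This follows by evaluating at $(Z^0,I)$ and using (\ref{eq:mono}). By (\ref{eq:large}), the expected loss from the restriction is at most
\begin{equation}
\E_\Q\big[U\,\mathbb I\{U\ge\Gamma\}\big]\le r^{1/2}\E_\Q U^{3/2}+\|U\|_{3/2}\,\Q(\Gamma\le1/r)^{1/3}\le C\varepsilon. \label{eq:loc}
\end{equation}

On $\mathcal B$ we have $|H^W(Z)/N-\mathcal E|\le Cr\opnorm W/\sqrt n$. Also, $N(1-\cos\alpha)=s^2/2+O(1/n)$. Combining these facts with (\ref{eq:T}), (\ref{eq:stat}) and (\ref{eq:loc}) yields
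\begin{equation}
\E_\Q\max_{Z\in\mathcal B}\big[H_-(Z)-M_-+s\xi(Z)\big]=\frac{s^2}2\,\E_\Q\mathcal E+O(\varepsilon),\qquad0\le s\le2. \label{eq:reaction}
\end{equation}

\paragraph{Step 4: Adding the last node.} Take $Z,Z'\in\mathcal B$, and put $R=Z^{\T}Z'/N$ and $\Delta=\|Z-Z'\|/\sqrt N\le6r$. We first show that
\begin{equation}
\|R-I\|\le Cr\Delta. \label{eq:geom}
\end{equation}
Let $\mathfrak g$ be the Lie algebra of $G$. It consists of antisymmetric matrices, and it is $\{0\}$ if $G$ is finite. Since $G$ is a compact embedded submanifold, the component of $g-I$ orthogonal to $\mathfrak g$ has norm at most $C\|g-I\|^2$ for all $g\in G$. Averaging over $g=Z_j^{\T}Z_j'$ bounds the same component of $R-I$ by $C\Delta^2$. For the component in $\mathfrak g$, write
$$R-I=\frac1NZ^{0\T}(Z'-Z)+\frac1N(Z-Z^0)^{\T}(Z'-Z).$$
The first term is orthogonal to $\mathfrak g$, by the first-order condition for the minimum in the definition of $\mathcal B$. The second term has norm at most $3r\Delta$. This proves (\ref{eq:geom}).

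Now condition on $W_-$ under $\Q$. The increment of $L$ between $(Z,g)$ and $(Z',g')$ has variance
$$\frac Nn\Big(\|g-g'\|^2+\Delta^2-2\ip{g^{\T}g'-I}{R-I}\Big).$$
By (\ref{eq:incr}), the corresponding variance for the process $\ip\gamma g+\xi(Z)$ is
$$\|g-g'\|^2+\frac{N^2}{n^2}\Big(\Delta^2-\|R-I\|^2\Big).$$
By (\ref{eq:geom}), these agree up to a factor $1+O(r)$ on $\mathcal B\times G$. On the same set, the conditional mean of $L(Z,g)$ is $\lambda\ip mg+O(\lambda r)$.

For $a\in(0,1]$, let $S(a)=\E_\Q\max_{Z,g}[H_-(Z)-M_-+aL(Z,g)]$. Restrict the maximum to $\mathcal B\times G$ by (\ref{eq:loc}), and apply Lemma \ref{lem:sf} in both directions. Up to an error $O(\varepsilon)$, $S(a)$ lies between the values at $s=a(1\pm Cr)$ of
$$\E_\Q f(a\lambda m+s\gamma)+\E_\Q\max_{Z\in\mathcal B}\big[H_-(Z)-M_-+s\xi(Z)\big].$$
Since $f$ is Lipschitz and positively homogeneous, (\ref{eq:reaction}) gives
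$$S(a)=a\,\E_\Q\bar f(\lambda m)+\frac{a^2}2\,\E_\Q\mathcal E+O(\varepsilon).$$
Evaluating $H_-+aL$ at the MLE shows that $S(a)\ge S(1)-(1-a)\E_\Q\ell_n$. With $a=1-\sqrt\varepsilon$, we obtain
\begin{equation}
\E_\Q\ell_n\ge\E_\Q\big(\bar f(\lambda m)+\mathcal E\big)-C\sqrt\varepsilon. \label{eq:lower}
\end{equation}

\paragraph{Step 5: The contradiction.} By the definition of $\Phi$, we have $\Phi(\lambda m)\ge\mathcal E+\lambda\|m\|^2$. Thus (\ref{eq:upper}) and (\ref{eq:lower}) imply
\begin{equation}
\E_\Q\big[\Phi(\lambda m)-\bar f(\lambda m)\big]\ge-C\sqrt\varepsilon. \label{eq:rs}
\end{equation}
The function $\Phi$ is $C/\sqrt n$-Lipschitz in $W_-$ and $\sqrt d$-Lipschitz in $\mu$. The set $\lambda\,{\rm conv}(G)$ has an $r$-net of size at most $(C\Lambda/r)^{d^2}\le e^{1/r}\le e^{rn}$. Since $d\Q/d\P\le e^{rn}$,
$$\Q\Big(\sup_{\mu\in\lambda\,{\rm conv}(G)}[\Phi(\mu)-\E\Phi(\mu)]>Cr+x\Big)\le e^{2rn-cnx^2}.$$
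The supremum therefore has $\Q$-expectation at most $C\sqrt r$. By Lemma \ref{lem:rsb}, the left side of (\ref{eq:rs}) is at most $C\sqrt r-ct_\lambda^{5/2}$. We conclude that $t_\lambda^{5/2}\le C\sqrt\varepsilon=Cc_0^{1/6}t_\lambda^{5/2}$. This is false when $c_0$ is small enough. \qed

\subsection{Proofs of Theorems \ref{thm:tie}, \ref{thm:chaos}, \ref{thm:degree} and \ref{thm:restart}}\label{sec:pf-main}

If $n<r^{-2}$, then $\delta n\le1$, and the bounds in Theorems \ref{thm:tie} and \ref{thm:chaos} are trivial. Otherwise, Lemma \ref{lem:critical} gives
\begin{equation}
\P(\Gamma\ge K)\le r^{-1}e^{-rK}. \label{eq:tail}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:tie}]
If no such $Z$ exists, the choice $V=\wh Z$ shows that $\Gamma\ge K$. Now use (\ref{eq:tail}) and $\delta\le r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
Let $V\in G^n$ minimize $\|VV^{\T}-F\|$. On the event $\mathcal S$ in the theorem, $\rho(\wh Z,V)\le2\delta\le r/2$. Write $W=(1-\tau)W^\tau+\sqrt{2\tau-\tau^2}\,W''$, where $W''$ is standard Gaussian and independent of $(W^\tau,V)$.

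Let $\omega=dn(n-1)/2$, and consider the unit vector $u=\omega^{-1/2}(V_jV_k^{\T})_{j<k}$. For $a>0$, replacing $W''$ by $W''+au$ adds to $H(Z)$ the amount
$$a\sqrt{\frac{2\tau-\tau^2}{n\omega}}\left(\omega-\frac{n^2}4\rho(Z,V)^2\right).$$
On $\mathcal S$, the original maximizer $\wh Z$ then beats every $Z$ with $\rho(Z,V)>r$ by at least $K=ar^2\sqrt{\tau n}/(4\sqrt d)$. Choose $a=r^3\sqrt{\tau n}/(8\sqrt d)$, so that $rK=2a^2$ and $K\le n$. On $\mathcal S$, the shifted data therefore have $\Gamma\ge K$.

Conditionally on $(W^\tau,V)$, the likelihood ratio of the shift has second moment $e^{a^2}$. By Cauchy--Schwarz and (\ref{eq:tail}),
$$\P(\mathcal S)\le e^{a^2/2}\,\P(\Gamma\ge K)^{1/2}\le r^{-1/2}e^{-a^2/2}=r^{-1/2}e^{-\delta\tau n}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
Use the same seed on $A$ and $A^\tau$. The Hermite expansion of $P$ in $W$ gives
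$$\E\|F(A)-F(A^\tau)\|^2\le2\big(1-(1-\tau)^D\big)\E\|P(A)\|^2\le2\tau DBn^2.$$
By Markov's inequality and Theorem \ref{thm:chaos} applied to $F(A^\tau)$, the probability in question is at most $8\tau DB/\delta^2+\delta^{-1}e^{-\delta\tau n}$. Take $\tau=1/(\delta\sqrt{BDn})$ and use $e^{-x}\le1/x$. If this $\tau$ exceeds one, then $n<\delta^{-2}$ and the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:restart}]
Take $\tau=\delta^2/(8C_0^2b^2)$. The matrix $W-W^\tau$ has the law of $\sqrt{2\tau}\,W$. Outside an event of probability $3e^{-n}$, we therefore have $\opnorm A,\opnorm{A^\tau}\le\lambda+C_0$ and $\opnorm{A-A^\tau}\le C_0\sqrt{2\tau}$. In that case $\|F_i(A)-F_i(A^\tau)\|\le\delta n/2$ for every $i$. Apply Theorem \ref{thm:chaos} to each $F_i(A^\tau)$ and sum.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}\label{sec:pf-converse}

Regard $W=(W_{jk})_{j<k}$ as a standard Gaussian vector. The vector $v(W)=(\wh Z_j\wh Z_k^{\T})_{j<k}$ is the gradient of the convex function $\sqrt nM$. It satisfies $\|v\|\le Cn$ and $\E\ip vW\le dn\E\opnorm W\le Cn^{3/2}$.

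For $q\in(0,1)$, let $\mathcal J$ be the Jacobian of $W\mapsto\E[v(qW+\sqrt{1-q^2}\,W')\mid W]$. It is positive semidefinite by convexity. Gaussian integration by parts gives $\opnorm{\mathcal J}\le Cn/\sqrt{1-q^2}$ and $\E\Tr\mathcal J=q\E\ip vW$. Writing $b_k$ for the squared $L^2$ norm of the degree-$k$ Hermite component of $v$, we get
$$\sum_kkq^{2k}b_k=\E\|\mathcal J\|^2\le\E\big[\opnorm{\mathcal J}\Tr\mathcal J\big]\le\frac{Cn^{5/2}}{\sqrt{1-q^2}}.$$
The choice $q^2=1-1/(2D)$ gives $\sum_{D<k\le2D}b_k\le Cn^{5/2}/\sqrt D$. Summing over dyadic blocks gives the same bound for $\sum_{k>D}b_k$. So the degree-$D$ Hermite truncation of $\wh Z\wh Z^{\T}$ is the required algorithm. Finally,
$$\E\rho(\wh Z(A),\wh Z(A^\tau))^2=\frac4{n^2}\sum_k\big(1-(1-\tau)^k\big)b_k=\frac{4\tau}{n^2}\sum_{D\ge0}(1-\tau)^D\sum_{k>D}b_k\le C\sqrt{\tau n}.\qed$$

\subsection{Proof of Lemma \ref{lem:top}}\label{sec:pf-top}

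\paragraph{General groups.} By the Hermite expansion, $\nu_\mu(t)/t$ increases as $t\downarrow0$. If the limit is finite, then $\Pi$ has a weak gradient and $\mathcal D=\|\nabla\Pi\|^2$ is locally integrable. We show that this is impossible. Since $\nu_\mu(t)$ is continuous in $\mu$, the open sets $\{\mu:\nu_\mu(t)>4dt\}$ then increase to $\R^{d\times d}$ as $t\downarrow0$, and one of them contains the compact set $\lambda\,{\rm conv}(G)$.

Note that $\|\Pi(h)-g\|\le2\|h-g\|$ for every $g\in G$. Suppose $G$ is disconnected. Compose $\Pi$ with a smooth function equal to one on the identity component and to zero on the other components. The result is a weakly differentiable $\{0,1\}$-valued function on $\R^{d\times d}$ that is not almost everywhere constant. No such function exists.

Suppose instead that $G$ has a non-contractible loop, which we may take to be smooth. We use a mollification argument in the style of \cite{su}. Let $\chi$ be a Lipschitz map from the closed unit disc to $\R^{d\times d}$ whose boundary values trace this loop. Choose $a>0$ such that $\Pi$ is continuous within distance $2a$ of $G$. The map $\Pi_t(h)=\E\Pi(h+\sqrt t\gamma)$ is $\sqrt{d/t}$-Lipschitz. For $\|v\|\le a/4$ and small $t$, we have $\|\Pi_t(\chi(x)+v)-\chi(x)\|\le a$ on the boundary circle.

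If $\Pi_t(\chi(x)+v)$ stayed within distance $a$ of $G$ on the whole disc, composing with $\Pi$ would contract the loop. So its distance from $G$ exceeds $a$ at some point, and hence exceeds $a/2$ on a set of area at least $ct$. Integrating over $v$, we find a set $\Omega_t$ of Lebesgue measure exactly $c't$, inside a fixed ball, on which ${\rm dist}(\Pi_t,G)\ge a/2$. For $h\in\Omega_t$, the Gaussian Poincar\'e inequality gives
$$a^2/4\le\E\|\Pi(h+\sqrt t\gamma)-\Pi_t(h)\|^2\le t\,\mathcal D_t(h),\qquad\mathcal D_t(h)=\E\mathcal D(h+\sqrt t\gamma).$$
Hence $\int_{\Omega_t}\mathcal D_t\ge c'a^2/4$. But $\mathcal D$ is locally integrable and homogeneous, so $\mathcal D_t\to\mathcal D$ in $L^1_{\rm loc}$. As the measure of $\Omega_t$ tends to zero, $\int_{\Omega_t}\mathcal D_t\to0$. This is a contradiction.

\paragraph{The circle.} Identify the span of $SO(2)$ with $\mathbb C$, so that $\Pi(h)=h/|h|$ and $|\mu|\le\lambda$. The two arguments of $\Pi$ in $\nu_\mu(t)$ have the joint law of $h_\pm=v\pm\sqrt{t/2}\,\zeta$, where $v\sim\mathcal{CN}(\mu,1-t/2)$ and $\zeta\sim\mathcal{CN}(0,1)$ are independent. For $t\le\Lambda^{-2}$, the density of $v$ on the unit disc is at least $ce^{-\Lambda^2}$.

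Given $v$, the event $\{|\zeta|\le1,\ {\rm Im}(\zeta\bar v/|v|)\ge1/2\}$ has a constant positive probability. On this event, $|\Pi(h_+)-\Pi(h_-)|\ge c\sqrt t/|v|$ whenever $|v|\ge\sqrt t$. Therefore
$$\nu_\mu(t)\ge ce^{-\Lambda^2}\int_{\sqrt t\le|v|\le1}\frac t{|v|^2}\,{\rm d}v\ge ce^{-\Lambda^2}\,t\log\frac1t.$$
So $t_\lambda=\exp(-Ce^{\Lambda^2})$ suffices.

\paragraph{Signs.} Use the real version of the same representation. The signs of $h_+$ and $h_-$ differ when $|\zeta|\ge1$ and $|v|<\sqrt{t/2}$. Hence $\nu_\mu(t)\ge ce^{-\Lambda^2/2}\sqrt t$ for $t\le\Lambda^{-2}$, and $t_\lambda=ce^{-\Lambda^2}$ suffices. \qed

\end{document}
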